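\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{thm}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xc}{\overline{\mathbf{X}}}
\newcommand{\xm}{\overline{\mathbf{x}}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On the Global Optimality of Soft $k$-Means:\\ A Proof by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Nie, Chen, Wang and Li that Soft $k$-Means (S$k$M) is solved globally by factorizing a truncated SVD of the centered data.
The original argument passes through several auxiliary problems and then quotes the optimality of principal component analysis.
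Here we construct orthonormal vectors on which the residual of an arbitrary feasible pair coincides with the centered data, and apply Bessel's inequality once.
The construction only requires solving $j-1$ homogeneous linear equations in $j$ unknowns.
No low-rank approximation theorem or variational principle for eigenvalues is assumed, and degenerate inputs need no separate treatment.
The correctness of the closed-form algorithm and the criterion for exact factorization follow in a few lines.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{lustering} by $k$-Means \cite{lloyd} replaces each of $n$ data points with one of $k$ prototypes. If the points and the prototypes are the columns of $\m X\in\R^{d\times n}$ and $\m F\in\R^{d\times k}$, the cost of the replacement is $\|\m X-\m F\m G^\top\|_F^2$, where each row of $\m G\in\{0,1\}^{n\times k}$ contains a single one \cite{bauckhage}.

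When a point may instead be replaced with any convex combination of the prototypes, one obtains Soft $k$-Means \cite{arora}:
\begin{equation}\label{eq:skm}
\min_{\m F,\ \m G\succeq 0,\ \m G\one_k=\one_n}\|\m X-\m F\m G^\top\|_F^2 .
\end{equation}
Although Problem \eqref{eq:skm} is not convex, Nie, Chen, Wang and Li \cite{nie} found a sufficient condition for global optimality, together with a closed-form pair that meets it. Their proof drops the sign constraint, adds a translation variable and a rank constraint, and eliminates $\m G$ by an explicit formula involving the SVD of $\m F$. What remains is principal component analysis (PCA), whose solution is quoted.

The reduction can be shortened by quoting the Eckart--Young theorem \cite{eckart} instead. However, that theorem is itself a special case of the result, so the citation carries all of the difficulty. Our aim is a proof that is short with nothing of this kind left out.

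\textbf{Contributions.} The results of \cite{nie} are reproved as follows.
\begin{itemize}
\item We prove the main theorem \cite[Theorem 1]{nie} for every $\m X$ and $k$, using one dimension count and one application of Bessel's inequality. The proof has no lemma and no auxiliary optimization problem.
\item We deduce the correctness of the algorithm \cite[Corollary 1]{nie} and the exact factorization criterion \cite[Theorem 2]{nie}, without the technical lemmas used there.
\end{itemize}

\textbf{Organization.}
Section \ref{sec:prior} describes the earlier work and the ideas borrowed from it.
Section \ref{sec:alg} fixes notation and recalls the algorithm.
Section \ref{sec:main} contains the theorem and its complete proof.
Section \ref{sec:discuss} compares the proof with the alternatives, and Section \ref{sec:conclusion} concludes.

\section{Prior Work}\label{sec:prior}
Besides \cite{nie}, three lines of work bear on our argument.

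\subsection{PCA and $k$-Means}
Zha et al.\ \cite{zha} bounded the $k$-Means cost from below by relaxing it to a trace maximization problem. Ding and He \cite{ding} gave a bound in terms of centered data, namely the total variance minus the leading eigenvalues. These bounds concern hard memberships. The theorem of \cite{nie} shows that a quantity of this form is the exact optimum for soft memberships.

\subsection{Simplex-Structured Factorization}
The model in \eqref{eq:skm} is also called simplex-structured matrix factorization, and centering followed by an SVD is a standard preprocessing step for it \cite{abdolali}. Gillis and Kumar \cite[Theorem 1]{gillis} converted any factorization of inner dimension $k-1$ into one of inner dimension $k$ with a nonnegative right factor. They interpret this as enclosing the points in a large simplex, which is also the idea behind the algorithm of \cite{nie}.

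\subsection{Low-Rank Approximation}
The optimality of the truncated SVD \cite{eckart,mirsky} is usually proved, in the Frobenius norm, from Weyl's inequalities (see \cite{shiozaki} for a recent account), from Fan's maximum principle \cite{fan}, or by induction on best-fit subspaces \cite[Ch.~3]{blum}. Approximation by centered low-rank matrices is treated by Dax \cite{dax}.

The counting device that we use is classical. The textbook proof for the spectral norm \cite[Theorem 2.5.3]{golub} picks one unit vector that lies both in the kernel of a competitor and in the span of the leading right singular vectors. Orthonormal vectors drawn from nested subspaces appear in Wielandt's minimax principle \cite{wielandt} and in the Hersch--Zwahlen formula (see \cite{helmke}), and the induction in \cite{blum} makes a related choice. Our contribution is to start such a sequence from $k-1$ columns of the membership matrix. One construction then handles the prototypes, the mean and the spectral bound together.

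\section{Notations and Algorithm}\label{sec:alg}

\subsection{Notations}
We write $\one_n$ for the all-ones vector, $\m I_n$ for the identity matrix, and $\m H_n=\m I_n-\frac1n\one_n\one_n^\top$. The relation $\m G\succeq0$ is entrywise. Membership matrices have size $n\times k$.

The mean of the data is $\xm=\frac1n\m X\one_n$, and the centered data matrix is $\Xc=\m X\m H_n=\m X-\xm\one_n^\top$. Every row of $\Xc$ is orthogonal to $\one_n$. Let $\rho=\rank(\Xc)$, and fix any SVD
\[
\Xc=\sum_{i=1}^{\rho}\sigma_i\m u_i\m v_i^\top,\qquad \sigma_1\ge\dots\ge\sigma_\rho>0 .
\]
The $\m u_i$ are orthonormal, and the $\m v_i$ form an orthonormal basis of the row space of $\Xc$. The $(k-1)$-truncated SVD is
\begin{equation}\label{eq:trunc}
\m U_{k-1}\m\Sigma_{k-1}\m V_{k-1}^\top=\sum_{i\le\min\{k-1,\rho\}}\sigma_i\m u_i\m v_i^\top ,
\end{equation}
where $\m\Sigma_{k-1}$ is diagonal of order $k-1$. If $\rho<k-1$, its extra diagonal entries are zero, and the matching columns of $\m U_{k-1}$ and $\m V_{k-1}$ may be arbitrary. Empty sums are zero.

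Bessel's inequality states that $\|\m a\|_2^2\ge\sum_j(\m a^\top\m w_j)^2$ for any vector $\m a$ and any orthonormal vectors $\m w_j$.

\subsection{Algorithm}
Algorithm \ref{alg:global} is the construction of Nie et al.

\begin{algorithm}[H]
\caption{Closed-form solution of Problem \eqref{eq:skm}, from \cite{nie}}
\label{alg:global}
\begin{algorithmic}[1]
\Require $\m X\in\R^{d\times n}$ and $k\ge2$
\State Compute $\xm$ and \eqref{eq:trunc}; set $\m Y\leftarrow\m\Sigma_{k-1}\m V_{k-1}^\top$
\State Pick $\m B\in\R^{k\times(k-1)}$ with $\m B^\top\m B=\m I_{k-1}$, $\m B^\top\one_k=\m 0$
\State Pick $r>0$ no smaller than the length of any column of $\m Y$
\State $c\leftarrow r\sqrt{k(k-1)}$
\State $\m F\leftarrow c\,\m U_{k-1}\m B^\top+\xm\one_k^\top$
\State $\m G^\top\leftarrow\frac1c\m B\m Y+\frac1k\one_k\one_n^\top$
\Ensure $\m F\in\R^{d\times k}$ and $\m G\in\R^{n\times k}$
\end{algorithmic}
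\end{algorithm}

\begin{remark}
The listing in \cite{nie} computes the singular vectors and $\m Y$ from $\m X$, whereas the proof given there needs $\Xc$. We use the centered reading. The distinction matters: for $\m X=[0\ \ 2]$ and $k=2$, the uncentered formulas give $\m F\m G^\top=[1\ \ 3]$, although an exact fit exists.
\end{remark}

\section{Main Theory}\label{sec:main}
We first state the theorem and derive its two corollaries. The theorem itself is proved in Section \ref{sec:proof}.

\subsection{Results}
\begin{thm}[{\cite[Theorem 1]{nie}}]\label{thm:main}
Suppose that $\m S\in\R^{(k-1)\times k}$ and $\m G\in\R^{n\times k}$ satisfy
\[
\m G\succeq0,\qquad \m G\one_k=\one_n,\qquad \m S\m G^\top=\m\Sigma_{k-1}\m V_{k-1}^\top ,
\]
and put $\m F=\m U_{k-1}\m S+\xm\one_k^\top$. Then $(\m F,\m G)$ is a global minimizer of Problem \eqref{eq:skm}, and the minimum is $\sum_{j=k}^{\rho}\sigma_j^2$.
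\end{thm}

The hypothesis can always be met. For $k=1$ it holds with $\m G=\one_n$, and for $k\ge2$ the algorithm supplies a suitable pair.

\begin{corollary}[{\cite[Corollary 1]{nie}}]\label{cor:alg}
Every output of Algorithm \ref{alg:global} has the form required in Theorem \ref{thm:main}, and hence is a global minimizer of Problem \eqref{eq:skm}.
\end{corollary}
\begin{proof}
Take $\m S=c\m B^\top$. The two conditions on $\m B$ give $\m S\m G^\top=\m Y$ and $\m G\one_k=\one_n$. The square matrix $[\m B,\ \one_k/\sqrt k]$ is orthogonal, so each row of $\m B$ has length $\sqrt{1-1/k}$. By Cauchy--Schwarz, every entry of $\m B\m Y$ is at least $-r\sqrt{1-1/k}=-c/k$. Thus $\m G\succeq0$.
\end{proof}

\begin{corollary}[{\cite[Theorem 2]{nie}}]\label{cor:exact}
Some feasible pair satisfies $\m X=\m F\m G^\top$ if and only if $\rank(\m X\m H_n)\le k-1$.
\end{corollary}
\begin{proof}
The minimum $\sum_{j=k}^\rho\sigma_j^2$ is attained, and it vanishes exactly when $\rho\le k-1$.
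\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\begin{proof}
The hypotheses give $\m F\m G^\top=\m U_{k-1}\m\Sigma_{k-1}\m V_{k-1}^\top+\xm\one_n^\top$. Hence $\m X-\m F\m G^\top=\sum_{j=k}^\rho\sigma_j\m u_j\m v_j^\top$, and the cost of $(\m F,\m G)$ is $\sum_{j=k}^\rho\sigma_j^2$.

Now let $(\widehat{\m F},\widehat{\m G})$ be any feasible pair, with residual $\m R=\m X-\widehat{\m F}\widehat{\m G}^\top$. Let $\m w_1,\dots,\m w_{k-1}$ be the first $k-1$ columns of $\widehat{\m G}$. For $j=k,\dots,\rho$ in turn, choose a unit vector
\begin{equation}\label{eq:choice}
\m w_j\in\spn(\m v_1,\dots,\m v_j),\qquad \m w_j\perp\m w_1,\dots,\m w_{j-1}.
\end{equation}
This is possible because $j-1$ homogeneous linear equations in $j$ unknowns have a nonzero solution.

Each chosen $\m w_j$ lies in the row space of $\Xc$, so it is orthogonal to $\one_n$. It is therefore also orthogonal to the last column of $\widehat{\m G}$, which is $\one_n-\m w_1-\dots-\m w_{k-1}$. Thus $\widehat{\m G}^\top\m w_j=\m 0$, and
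\begin{equation}\label{eq:agree}
\m R\m w_j=\m X\m w_j=\Xc\m w_j=\sum_{i=1}^{j}\sigma_i(\m v_i^\top\m w_j)\,\m u_i .
\end{equation}
This vector has length at least $\sigma_j$, since $\sigma_i\ge\sigma_j$ for $i\le j$ and $\sum_{i\le j}(\m v_i^\top\m w_j)^2=1$. Finally, $\m w_k,\dots,\m w_\rho$ are orthonormal, so Bessel's inequality, summed over the rows of $\m R$, gives
\[
\|\m R\|_F^2\ \ge\ \sum_{j=k}^{\rho}\|\m R\m w_j\|_2^2\ \ge\ \sum_{j=k}^{\rho}\sigma_j^2 .\qedhere
\]
\end{proof}

\begin{remark}
The columns of $\widehat{\m G}$ may be dependent or zero, the singular values may repeat, and $\widehat{\m F}$ is arbitrary. If $\rho<k$, no vector is chosen and the bound reads $\|\m R\|_F^2\ge0$. The proof also shows why $k$ prototypes capture only $k-1$ singular directions: on the row space of $\Xc$, one of the $k$ equations in $\widehat{\m G}^\top\m w=\m 0$ follows from the others.
\end{remark}

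\section{Discussions}\label{sec:discuss}
Nothing in this section is needed for the proofs above. We explain which steps have been removed, and then record a byproduct.

\subsection{Comparison with the Original Proof}
The proof in \cite{nie} has four stages: an equivalence with a translated, rank-constrained problem (Lemma 2 there), a formula for the best memberships with signs unrestricted (Lemma 3 there), the solution of PCA, and an orthogonal splitting that restores the sign constraint. The formula inverts $k-1$ singular values of the prototype matrix and divides by the coordinate sum of a null vector, so it also requires these quantities to be nonzero.

None of the four stages occurs in Section \ref{sec:proof}. A competing pair is never optimized or transformed. Its residual is only evaluated on the vectors \eqref{eq:choice}.

\subsection{On the Eckart--Young Theorem}
The shortest other route known to us is the following routine reduction. For a feasible pair, $\m H_n\widehat{\m G}\one_k=\m 0$, so $\m H_n\widehat{\m G}$ has rank at most $k-1$. Since $\m H_n$ is an orthogonal projection,
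\begin{equation}\label{eq:reduction}
\|\m R\|_F\ge\|\m R\m H_n\|_F=\|\Xc-\widehat{\m F}(\m H_n\widehat{\m G})^\top\|_F .
\end{equation}
One then quotes the next result, in which $\sigma_j(\cdot)$ denotes the $j$th largest singular value.

\begin{thm}[Eckart--Young \cite{eckart}]\label{thm:ey}
If $\m A$ and $\m M$ are real matrices of the same size and $\rank(\m M)\le k-1$, then $\|\m A-\m M\|_F^2\ge\sum_{j\ge k}\sigma_j(\m A)^2$.
\end{thm}

The Appendix recovers Theorem \ref{thm:ey} from the case $\m X=[\m A,\ -\m A]$ of Section \ref{sec:main}. So \eqref{eq:reduction} only relocates the difficulty, and a fair comparison must include a proof of Theorem \ref{thm:ey}. After the rank bound and \eqref{eq:reduction}, the standard proofs continue as follows.
\begin{itemize}
\item \emph{Through Weyl's inequalities.} A dimension count gives an extremal description of each singular value. From it one derives $\sigma_{i+k-1}(\m A)\le\sigma_i(\m A-\m M)$, and one then expresses the cost through the singular values of the residual.
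\item \emph{Through Fan's principle.} One replaces $\m M$ with the projection of $\m A$ onto the row space of $\m M$, and Pythagoras' theorem turns the cost into $\sum_i(1-p_i)\sigma_i(\m A)^2$. One shows that $0\le p_i\le1$ and $\sum_ip_i\le k-1$, and then optimizes over such weights.
\item \emph{Through best-fit subspaces.} The same projection step turns the problem into a maximization over subspaces. This is solved by induction on the dimension, with a dimension count and a change of orthonormal basis at each step.
\end{itemize}
Our proof keeps only the dimension count and a summation. It needs neither the reduction \eqref{eq:reduction}, nor the singular values of a second matrix, nor a passage to a maximization problem.

\subsection{Other Norms}
The route through Weyl's inequalities extends to all unitarily invariant norms, as in Mirsky's theorem \cite{mirsky}. The vectors \eqref{eq:choice} yield the same extension, which is proved in the Appendix.

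\begin{thm}[Other norms]\label{thm:norms}
For every unitarily invariant norm, the pair in Theorem \ref{thm:main} minimizes the norm of the residual among all feasible pairs.
\end{thm}

\section{Conclusion}\label{sec:conclusion}
We have reproved the global optimality theorem of \cite{nie} from the existence of the SVD, a dimension count and Bessel's inequality. Any feasible pair leaves an error of length at least $\sigma_j$ along a unit vector $\m w_j$ for each $k\le j\le\rho$, and these vectors can be chosen mutually orthogonal. A factorization of the truncated SVD incurs exactly these errors and no others.

\appendix
\begin{proof}[Proof of Theorem \ref{thm:ey} from Section \ref{sec:main}]
The matrix $\m X=[\m A,\ -\m A]$ is centered, and $\m X\m X^\top=2\m A\m A^\top$. Its S$k$M minimum is therefore $2\sum_{j\ge k}\sigma_j(\m A)^2$. The matrix $[\m M,\ -\m M]$ is centered and has rank at most $k-1$, so by Corollary \ref{cor:exact} it equals $\m F\m G^\top$ for some feasible pair. The cost of this pair on $\m X$ is $2\|\m A-\m M\|_F^2$, which cannot be below the minimum.
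\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norms}]
This proof uses two standard facts \cite{horn}. First, if $\|\m R\m w\|_2\ge t\|\m w\|_2$ on a subspace of dimension $i$, then $\sigma_i(\m R)\ge t$. Second, a unitarily invariant norm is a nondecreasing function of the singular values.

Keep the notation of Section \ref{sec:proof}, and let $k\le j\le\rho$. The span of $\m w_k,\dots,\m w_j$ has dimension $j-k+1$ and lies in $\spn(\m v_1,\dots,\m v_j)$. By \eqref{eq:agree} and linearity, every $\m w$ in it satisfies $\|\m R\m w\|_2=\|\Xc\m w\|_2\ge\sigma_j\|\m w\|_2$. Hence $\sigma_{j-k+1}(\m R)\ge\sigma_j$. The nonzero singular values of $\m X-\m F\m G^\top$ are exactly $\sigma_k,\dots,\sigma_\rho$, so the second fact gives the claim.
\end{proof}

\end{document}
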